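# Moment Expansions for the $GI/M/\infty$ Service System with Ranked Servers in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Customers arrive in a renewal stream of rate $\lambda$ at an infinite row of exponential servers of rate $1$, and each takes the first idle server. Let $L$ be the index of the server taken in equilibrium, and let $\lambda\to\infty$ with the interarrival distribution fixed up to scale. When this distribution has finite moments of all orders, we obtain a complete asymptotic expansion of $\mathrm{Ex}[L^m]$ for every positive integer $m$, with the first four terms explicit. The case of Poisson arrivals answers a question of Eschenfeldt, Gross and Pippenger, and in that case we show that only finitely many terms contain a logarithm. Assuming only a finite mean interarrival time, we determine the first two terms of each of these moments. The second has order $\lambda^{m-1}\log\lambda$ if and only if the interarrival variance is finite.

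**Keywords:** Queueing theory, ranked servers, renewal arrivals, asymptotic expansions.

**Subject Classification:** 60K25, 90B22, 41A60

## 1. Introduction

Servers $S_1,S_2,\ldots$ are ranked by their indices. On arrival, a customer takes the idle server of least index and holds it for an exponential time with mean $1$. The interarrival times are distributed as $A/\lambda$, where $A$ is a fixed positive random variable with mean $1$, and all interarrival and service times are independent. This is the $GI/M/\infty$ system with ranked servers. For exponential $A$ it is the $M/M/\infty$ system of Newell's monograph [N]. Our subject is the behavior, as $\lambda\to\infty$, of the index $L$ of the server taken by a customer who arrives in equilibrium. Throughout, $m$ is a fixed positive integer.

For Poisson arrivals, Eschenfeldt, Gross and Pippenger [E1, E2] proved that
$$\mathrm{Ex}[L^m]=\frac{\lambda^m}{m+1}+\frac{m\lambda^{m-1}\log\lambda}{2}+O(\lambda^{m-1}).\tag{1.1}$$
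They asked [E1, Section 5] for the next term and for a complete expansion. We shall obtain both, for a much larger class of arrival streams.

Write $a=\mathrm{Ex}[A^2]/2$, $\mu=\mathrm{Ex}[A^3]$ and $H_m=\sum_{1\le j\le m}1/j$. Let $\Phi$ be the standard normal distribution function, and put
$$h(z)=\frac{\Phi'(z)}{1-\Phi(z)},\qquad J=\int_0^\infty\log\frac{h(z)}{z\,\Phi(z)}\,dz\approx2.30.$$
Our main result is the following. *If all moments of $A$ are finite, then there is a complete asymptotic expansion*
$$\mathrm{Ex}[L^m]\sim\frac{\lambda^m}{m+1}+\sum_{i\ge1}c'_{m,i}\,\lambda^{m-i}\log\lambda+\sum_{j\ge2}c_{m,j}\,\lambda^{m-j/2},\tag{1.2}$$
*which begins*
$$\begin{aligned}\mathrm{Ex}[L^m]={}&\frac{\lambda^m}{m+1}+\left(\frac{am}{2}\log\frac{2\pi\lambda}{a}+\frac12-amH_m\right)\lambda^{m-1}\\&+ma^{3/2}J\left(m+1-\frac1{2a}-\frac{\mu}{6a^2}\right)\lambda^{m-3/2}+O(\lambda^{m-2}\log\lambda).\end{aligned}\tag{1.3}$$
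Formula (5.1) below gives every coefficient in terms of finitely many moments of $A$.

For Poisson arrivals we have $a=1$ and $\mu=6$, and more can be said. Let $I_n$ be the constant term in the expansion of $\int_{-\infty}^Yz^nh(z)\,dz$ in powers of $Y$ and $\log Y$ as $Y\to\infty$. We shall see that $I_0=\frac12\log2\pi$ and $I_1=-J$. *For Poisson arrivals,*
$$\mathrm{Ex}[L^m]\sim\frac{\lambda^m}{m+1}+\frac{Q_m(\lambda)\log\lambda}{2}+\sum_{j\ge2}c_{m,j}\,\lambda^{m-j/2},\tag{1.4}$$
*where $Q_m$ is a polynomial of degree $m-1$ with integer coefficients, and each $c_{m,j}$ is a finite rational linear combination of $1,I_0,I_1,\ldots$. In particular, with $\Lambda=\log(2\pi\lambda)$,*
$$\mathrm{Ex}[L]=\frac\lambda2+\frac{\Lambda-1}{2}+\frac{J}{2\sqrt\lambda}-\frac1{3\lambda}+O(\lambda^{-3/2})\tag{1.5}$$
*and*
$$\mathrm{Var}[L]=\frac{\lambda^2}{12}+\frac{\lambda\Lambda}{2}-2\lambda+\frac{5J\sqrt\lambda}{2}-\frac{\Lambda^2}{4}-\Lambda-\frac{41}{12}+\frac{8I_0+4I_2}{3}+O\!\left(\frac{\log\lambda}{\sqrt\lambda}\right).\tag{1.6}$$

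Our last result needs no moment of $A$ beyond the first. Put
$$\varphi(s)=\mathrm{Ex}[e^{-sA}],\qquad\omega(s)=\frac{s}{1-\varphi(s)}-1,\qquad\omega(0)=0,$$
and let $\kappa$ be the largest integer $k\ge0$ with $k\,\omega(k/\lambda)\le1$. *For every positive $A$ with mean $1$,*
$$\frac{\mathrm{Ex}[L^m]}{\lambda^m}=\frac1{m+1}+\sum_{1\le k\le\kappa}\frac{m\,\omega(k/\lambda)}{(k+m)(k+m+1)}+O\!\left(\sum_{1\le k\le\kappa}\frac{\omega(k/\lambda)^2}{k}\right),\tag{1.7}$$
*and the error term is of smaller order than the sum preceding it.* For Poisson arrivals $\omega(s)=s$, and (1.7) reduces to (1.1). In general it gives
$$\frac{\mathrm{Ex}[L^m]-\lambda^m/(m+1)}{\lambda^{m-1}\log\lambda}\longrightarrow\frac{m\,\mathrm{Ex}[A^2]}{4},\tag{1.8}$$
whether the right-hand side is finite or infinite. If $\Pr[A>t]\sim ct^{-\alpha}$ with $c>0$ and $1<\alpha<2$, it gives
$$\mathrm{Ex}[L^m]-\frac{\lambda^m}{m+1}\sim\frac{cm\,\Gamma(2-\alpha)}{\alpha-1}\,\lambda^{m+1-\alpha}\sum_{k\ge1}\frac{k^{\alpha-1}}{(k+m)(k+m+1)}.\tag{1.9}$$

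Two other lines of earlier work bear on these results. The first concerns the individual probabilities $\Pr[L>l]$ for $l=\lambda+O(\sqrt\lambda)$. For Poisson arrivals these were expanded by Jagerman [J1] and by Janssen, van Leeuwaarden and Zwart [J2]. For renewal arrivals the leading term is due to Borovkov [B] (see also Whitt [W]).

The second comes from random matrix theory. For Poisson arrivals,
$$\mathrm{Ex}[L]=-\frac{d}{d\lambda}\log\prod_{l\ge0}\Bigl(e^{-\lambda}\sum_{0\le k\le l}\frac{\lambda^k}{k!}\Bigr),$$
and the product is the probability that the infinite Ginibre process leaves a disc of radius $\sqrt\lambda$ empty. For large Ginibre matrices, Forrester [F] found four terms in the logarithm of the corresponding probability, and Charlier [C] continued through the constant term (see also Moreillon [M]). The terms displayed in (1.5) are what formal differentiation of their expansion produces, so those particular coefficients, including $J$, should be credited to them. Their expansions do not cover the higher moments of $L$ or other arrival streams, and our proofs do not use them.

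Our starting point is that $L>l$ exactly when the customer is blocked by the loss system consisting of $S_1,\ldots,S_l$. Palm's formula for that system (see Palm [P] and Takács [T, Chapter 4]) states that
$$P_l:=\Pr[L>l]=\frac1{D_l},\qquad D_l=\sum_{0\le k\le l}\binom lk\prod_{1\le j\le k}\frac{1-\varphi(j/\lambda)}{\varphi(j/\lambda)}.\tag{1.10}$$
We use the notation
$$\varepsilon=1/\lambda,\qquad x=l/\lambda,\qquad u=1-x.$$
Summation by parts then gives
$$\frac{\mathrm{Ex}[L^m]}{\lambda^m}=\varepsilon\sum_{l\ge0}wP_l,\qquad w=\frac{(x+\varepsilon)^m-x^m}{\varepsilon}=\sum_{1\le j\le m}\binom mj\varepsilon^{j-1}x^{m-j}.\tag{1.11}$$

As in [E1], we treat the body and the tail of the distribution separately. Here, however, the two ranges overlap, and we expand to all orders in each. The standard devices of matching and finite-part integration then remove all dependence on the place where the ranges are joined. Section 2 gives bounds for the summands in (1.10). Sections 3 and 4 treat the body and the tail, and Section 5 combines them to prove (1.2) and (1.3). Section 6 proves (1.4)–(1.6). Section 7, which depends only on Section 2, proves (1.7)–(1.9).

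We always take $\lambda$ sufficiently large. Implied constants may depend on the distribution of $A$ and on fixed parameters such as $m$ and the order of an expansion, but not on $\lambda$, $l$ or $k$. A quantity is *negligible* if it is $O(\lambda^{-M})$ for every $M$.

## 2. The Summands

Put $g(s)=(1-\varphi(s))/(s\varphi(s))$ and $g(0)=1$, so that $1/g(s)=1+\omega(s)-s$. Then
$$D_l=\sum_{k\ge0}\tau_k,\qquad\tau_k=\prod_{1\le j\le k}\bigl(x-(j-1)\varepsilon\bigr)\,g(j\varepsilon),$$
where $\tau_k=0$ for $k>l$. This section proves two bounds that hold for every $A$:
$$\tau_k\le3x^ke^{-\varepsilon k(k-1)/20}\qquad(0\le x\le3/2),\tag{2.1}$$
and, for any fixed $C\ge0$,
$$P_l=O(\kappa^{-1}x^{-\kappa/2})\qquad(x\ge1-C/\kappa).\tag{2.2}$$

We first collect some properties of $\omega$. The function
$$\psi(s)=\frac{1-\varphi(s)}s=\int_0^\infty e^{-st}\Pr[A>t]\,dt$$
is continuous, convex and decreasing, with $\psi(0)=1$. Thus $\omega=(1-\psi)/\psi$ is continuous and increasing. By monotone convergence, $\omega(s)/s\to a\in[1/2,\infty]$ as $s\to0$.

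Jensen's inequality gives $\varphi(s)\ge e^{-s}$, and hence $\omega(s)\ge s/2$. We also have $\omega\ge1-\psi$. In the other direction, $\omega(s)\le(1-\psi(s))/\psi(1)$ for $s\le1$, and $\omega(s)\le s/(1-\varphi(1))$ for $s\ge1$. So $\omega$ is within constant factors of the increasing concave function $1-\psi(s)+s$, which vanishes at $0$. Consequently
$$\omega(ys)=O\bigl((1+y)\,\omega(s)\bigr)\qquad\text{uniformly for }y,s\ge0.\tag{2.3}$$
These facts and the definition of $\kappa$ give
$$\kappa\to\infty,\qquad\varepsilon\kappa^2\le2,\qquad c_0/\kappa\le\omega(\kappa\varepsilon)\le1/\kappa\tag{2.4}$$
for some constant $c_0>0$. If $a$ is finite, then $\kappa\sim\sqrt{\lambda/a}$.

To prove (2.1), we may suppose that $1\le k\le l$. For $0\le s\le x\le3/2$ we have $x-s\le xe^{-2s/3}$ and
$$g(s)\le\frac{e^s-1}s\le e^{s/2+s^2/24}\le e^{9s/16}.$$
Thus $g(s)\le3$ and $(x-s)g(s)\le xe^{-s/10}$. Applying these inequalities to
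$$\tau_k=x\,g(k\varepsilon)\prod_{1\le j<k}(x-j\varepsilon)g(j\varepsilon)$$
gives (2.1).

To prove (2.2), note that $x\ge1/2$ in its range. For $j\le\kappa$, (2.4) shows that the $j$-th factor of $\tau_k$ is at least
$$\frac{x-2/\kappa}{1+1/\kappa}\ge x(1-5/\kappa).$$
Hence each $\tau_k$ with $\kappa/2\le k\le\kappa$ is at least a positive constant times $x^{\kappa/2}$. Adding these terms gives (2.2).

## 3. The Body

From here through Section 6, all moments of $A$ are finite, so that $g=\psi/\varphi$ is positive and infinitely differentiable on $[0,\infty)$. Fix an *irrational* number $\delta\in(0,1/6)$, and put
$$\eta=\sqrt{a/\lambda},\qquad Z=\lambda^\delta.$$
The body is the range $\eta Z\le u\le1$. We claim that in this range, for every $N\ge1$,
$$P_l=\sum_{0\le i<N}\varepsilon^ib_i(u)+O(Z^{-2N}),\tag{3.1}$$
where the $b_i(u)=\sum_{1-2i\le p\le1}b_{i,p}u^p$ are Laurent polynomials, and
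$$b_0=u,\qquad b_1=ax/u.\tag{3.2}$$

Hold $x$ fixed and define
$$F_k(v)=\prod_{1\le j\le k}\bigl(x-(j-1)v\bigr)g(jv),$$
so that $\tau_k=F_k(\varepsilon)$. When $jv\le1$, the $j$-th factor is $x+O(jv)$, and its $n$-th derivative is $O(j^n)$. Choose a constant $c_1\in(0,1]$ so small that every factor has absolute value at most $x+u/2=1-u/2$ whenever $kv\le c_1u$.

By Leibniz's rule, $F_k^{(n)}$ is a sum of $k^n$ products, each with at least $k-n$ undifferentiated factors. Since $1-u/2\ge1/2$, we obtain
$$F_k^{(n)}(v)=O(k^{2n}e^{-ku/2})\qquad(0\le kv\le c_1u).\tag{3.3}$$
In particular, this holds at $v=0$ for all $k$. For $k\varepsilon\le c_1u$, Taylor's theorem now gives
$$\tau_k=\sum_{0\le i<N}\frac{F_k^{(i)}(0)}{i!}\,\varepsilon^i+O\bigl((\varepsilon k^2)^Ne^{-ku/2}\bigr).\tag{3.4}$$
If $k\varepsilon>c_1u$, then $\varepsilon k^2>c_1^2aZ^2\ge1$. In this case (2.1) and (3.3) show that the error term in (3.4) absorbs all the other terms. So (3.4) holds for all $k$, and summing it gives
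$$D_l=\sum_{0\le i<N}\varepsilon^id_i+O(\varepsilon^Nu^{-2N-1}),\qquad d_i=\sum_{k\ge0}\frac{F_k^{(i)}(0)}{i!}=O(u^{-2i-1}).\tag{3.5}$$

We next determine the form of $d_i$. The coefficient of $v^n$ in $\prod_{j\le k}(x-(j-1)v)$ is $(-1)^nx^{k-n}$ times the $n$-th elementary symmetric function of $0,1,\ldots,k-1$. This symmetric function is a polynomial in $k$ that vanishes for $0\le k<n$. Each Taylor coefficient of $\prod_{j\le k}g(jv)$ is also a polynomial in $k$, as one sees by taking logarithms and summing powers of $j$.

Thus $d_i$ is a finite sum of series $\sum_{k\ge n}q(k)x^{k-n}$ with $q$ a polynomial. It is therefore a polynomial in $1/u$ without constant term. The bound on $d_i$ in (3.5) holds for all $0<u\le1$, so the degree is at most $2i+1$. Since $g'(0)=1-a$, we have $d_0=1/u$ and
$$d_1=\sum_{k\ge1}\left((1-a)\binom{k+1}2x^k-\binom k2x^{k-1}\right)=-\frac{ax}{u^3}.$$

Define the $b_i$ by the identity of formal series $\sum b_iv^i=1/\sum d_iv^i$. They have the stated form and satisfy (3.2). In the body, $u\varepsilon^id_i=O(Z^{-2i})$, so multiplying (3.5) by $u$ and taking reciprocals proves (3.1).

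## 4. The Tail

Put $z=u/\eta$ and $\rho=\eta Z^3$, and note that $\rho$ is a constant times a negative power of $\lambda$. The tail is the range $z\le2Z$, which overlaps the body for $Z\le z\le2Z$. We claim that, for every $N\ge1$,
$$P_l=\sum_{0\le r<N}\eta^{r+1}\beta_r(z)+O(\rho^N)\qquad(|z|\le2Z).\tag{4.1}$$
Here $\beta_r$ is a polynomial in $z$ and $h=h(z)$, divisible by $h$ and of total degree at most $3r+1$. The first two are
$$\beta_0=h,\qquad\beta_1=3\theta zh-\bigl((1+2\theta+\theta z^2)h\bigr)',\qquad\text{where }\theta=\frac{\mu}{18a^2}+\frac1{6a}-\frac23.\tag{4.2}$$

The rest of the tail is negligible. Indeed, (2.2) and $\kappa\sim1/\eta$ give, for fixed $n\ge0$,
$$\varepsilon\sum_{l:\,z<-2Z}|u|^nP_l=O\Bigl((1+2\eta Z)^{n+2-\kappa/2}\,\varepsilon\sum_{l>\lambda}x^{-2}\Bigr)=O(e^{-Z/2}).\tag{4.3}$$

We recall that $h'=h(h-z)$, that $h$ has Gaussian decay as $z\to-\infty$, and that
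$$h(z)\sim z+z^{-1}-2z^{-3}+10z^{-5}-\cdots\qquad(z\to+\infty),\tag{4.4}$$
a series in odd powers with integer coefficients. The integrals $R_j=\int_0^\infty t^je^{-zt-t^2/2}\,dt$ satisfy
$$R_0=1/h,\qquad R_1=1-zR_0,\qquad R_{j+1}=jR_{j-1}-zR_j\quad(j\ge1).\tag{4.5}$$
Thus $hR_j$ is a polynomial in $z$ and $h$ of total degree at most $j$, and is $O(Z^j)$ for $|z|\le2Z$.

We shall also use the Euler–Maclaurin formula
$$\sigma\sum_{k\ge0}F(k\sigma)=\int_0^\infty F-\sum_{1\le j\le n}\frac{B_j\sigma^j}{j!}F^{(j-1)}(0)+O\Bigl(\sigma^n\int_0^\infty|F^{(n)}|\Bigr).\tag{4.6}$$
It holds when $F$ is smooth and is integrable together with all its derivatives. The $B_j$ are the Bernoulli numbers, with $B_1=-1/2$, and the implied constant depends only on $n$.

Suppose that $|z|\le2Z$, and write $t=k\eta$. For $t>160aZ$, (2.1) gives
$$\tau_k\le3e^{2Zt-t^2/(40a)}\le3e^{-2Zt}.$$
These terms have a negligible sum. The same is true, over the same range of $t$, for $e^{-zt-t^2/2}$ times any fixed polynomial in $z$ and $t$.

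For $t\le160aZ$ we expand
$$\log\tau_k=\sum_{1\le j\le k}\bigl(\log(1-u-(j-1)\varepsilon)+\log g(j\varepsilon)\bigr).$$
There are $O(Z/\eta)$ summands, and in each of them $u$ and $j\varepsilon$ are $O(\eta Z)$. Replacing both logarithms by their Taylor polynomials of degree $N$ therefore causes a total error $O(\eta^NZ^{N+2})$.

On summing over $j$, a Taylor term of degree $n\ge1$ becomes a linear combination of monomials
$$u^{n-i}\varepsilon^ik^\nu=a^{-i}\eta^{n+i-\nu}z^{n-i}t^\nu,\qquad0\le i\le n,\quad1\le\nu\le i+1.$$
The exponent $r=n+i-\nu$ of $\eta$ is at least $n-1$, and the degree in $z$ and $t$ is at most $n+1\le r+2$. The terms with $r=0$ add up to $-uk-a\varepsilon k^2/2=-zt-t^2/2$. Hence
$$\log\tau_k=-zt-t^2/2+\sum_{1\le r<N}\eta^r\pi_r(z,t)+O(\rho^N),$$
where $\pi_r$ is a polynomial of degree at most $r+2\le3r$ that does not depend on $N$. Exponentiating gives
$$\tau_k=e^{-zt-t^2/2}\Bigl(\sum_{0\le r<N}\eta^rq_r(z,t)+O(\rho^N)\Bigr),\tag{4.7}$$
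where $q_0=1$, $q_1=\pi_1$, and $q_r$ is a polynomial of degree at most $3r$.

Now apply (4.6), with $\sigma=\eta$ and $n=N$, to $F(t)=\eta^rq_r(z,t)e^{-zt-t^2/2}$, and multiply by $h$. The integral becomes $\eta^r$ times a polynomial in $z$ and $h$ of degree at most $3r$. The $j$-th boundary term becomes $\eta^{r+j}$ times such a polynomial of degree at most $3r+j$. The remainder is $O(\eta^{r+N}Z^{3r+N})=O(\rho^N)$. The case $r=0$ also shows that $h\eta\sum_ke^{-zt-t^2/2}=O(1)$, which controls the sum of the errors in (4.7). Therefore
$$h\eta D_l=1+\sum_{1\le r<N}\eta^rE_r+O(\rho^N),\tag{4.8}$$
where $E_r$ is a polynomial in $z$ and $h$ of degree at most $3r$. Since $\eta^rE_r=O(\rho^r)$ and $h\eta=O(1)$, we may take reciprocals. This proves (4.1), with
$$\beta_0=h,\qquad\beta_1=-hE_1,\qquad\beta_2=h(E_1^2-E_2),\qquad\ldots.$$

It remains to compute $E_1$. From $\psi(s)=1-as+\mu s^2/6+O(s^3)$ we get $\omega(s)=as+(a^2-\mu/6)s^2+O(s^3)$. With $s=j\varepsilon$, the $j$-th summand of $\log\tau_k$ is thus
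$$-u-as+\varepsilon-u^2/2-us+\gamma s^2+\cdots,\qquad\gamma=\mu/6-a^2/2-a,$$
where the omitted terms contribute only to the $\pi_r$ with $r\ge2$. Summing over $j$ gives
$$\pi_1=\Bigl(\frac1a-\frac12-\frac{z^2}2\Bigr)t-\frac{zt^2}{2a}+\frac{\gamma t^3}{3a^2}.$$
Including the boundary term from $q_0$ and using (4.5), we find
$$\frac{E_1}h=\frac12+\Bigl(\frac1a-\frac12-\frac{z^2}2\Bigr)R_1-\frac{zR_2}{2a}+\frac{\gamma R_3}{3a^2}=R_1+\theta R_3.$$
That is,
$$E_1=(1+2\theta+\theta z^2)h-(1+3\theta)z-\theta z^3.\tag{4.9}$$
Substituting $h^2=h'+zh$ into $\beta_1=-hE_1$ gives (4.2).

## 5. The Moments

We shall deduce (1.2) and (1.3) from an expansion that holds for every fixed polynomial $f(u)=\sum f_nu^n$:
$$\begin{aligned}\varepsilon\sum_{l\ge0}f(u)P_l\sim{}&\sum_{i\ge0}\varepsilon^i\Bigl(\langle fb_i\rangle+\mathrm{Res}(fb_i)\log\frac1\eta+\sum_{j\ge1}\frac{(-1)^jB_j\varepsilon^j}{j!}(fb_i)^{(j-1)}(1)\Bigr)\\&+\sum_{n,r\ge0}f_n\,\mathrm{FP}[z^n\beta_r]\,\eta^{n+r+2}.\end{aligned}\tag{5.1}$$
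The derivatives are taken with respect to $u$. For a Laurent polynomial $F=\sum F_qu^q$ we have written
$$\langle F\rangle=\sum_{q\ne-1}\frac{F_q}{q+1},\qquad\mathrm{Res}(F)=F_{-1}.$$

The symbol $\mathrm{FP}$ denotes a finite part in the sense of Hadamard. Put $G_q(Y)=Y^{q+1}/(q+1)$ for $q\ne-1$, and $G_{-1}(Y)=\log Y$. If $F$ is a polynomial in $z$ and $h$ divisible by $h$, then by (4.4) it has an expansion $F\sim\sum F_qz^q$ in descending powers as $z\to+\infty$. We define $\mathrm{FP}[F]$ by
$$\int_{-\infty}^YF(z)\,dz\sim\mathrm{FP}[F]+\sum_qF_qG_q(Y)\qquad(Y\to\infty).\tag{5.2}$$
Thus $I_n=\mathrm{FP}[z^nh]$, and $\mathrm{FP}[F']$ is the constant term $F_0$.

We begin the proof of (5.1) by comparing the body with the tail. Write $\beta_r(z)\sim\sum_{p\le3r+1}\beta_{r,p}z^p$ as $z\to+\infty$. We claim that
$$\beta_{r,p}=\begin{cases}a^{-i}b_{i,p},&\text{if }r+1-p=2i\text{ for an integer }i\ge0,\\0,&\text{otherwise,}\end{cases}\tag{5.3}$$
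where coefficients outside their stated ranges are zero.

For each $\lambda$, take the largest $l$ for which $z\ge Z$. Then $z/Z\to1$, and both (3.1) and (4.1) apply. Since $\varepsilon^iu^p=a^{-i}\eta^{2i+p}z^p$, each of them expands $P_l$, to within any prescribed power of $\lambda$, in the monomials $\eta^{r+1}z^p$ with $r\ge0$ and $p\le3r+1$. Such a monomial has exact order $\lambda^{-(r+1)/2+p\delta}$. Because $\delta<1/6$, only finitely many of these exponents exceed any given number. Because $\delta$ is irrational, they are all distinct. The coefficients of an expansion in these monomials are therefore unique, which proves (5.3).

By linearity we may take $f=u^n$. Let $\chi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We split the left-hand side of (5.1) into
$$T_{\rm tail}=\varepsilon\sum_lu^n\chi(z/Z)P_l,\qquad T_{\rm body}=\varepsilon\sum_lu^n\bigl(1-\chi(z/Z)\bigr)P_l.$$
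Define $\overline G_q(Y)=-\int_1^2\chi'(y)G_q(yY)\,dy$, and observe that
$$\eta^{q+1}\overline G_q(Z)-\overline G_q(\eta Z)=\begin{cases}\log(1/\eta),&\text{if }q=-1,\\0,&\text{otherwise.}\end{cases}\tag{5.4}$$
Fix $M$. In what follows, $N$ is sufficiently large in terms of $M$, and $N'$ is sufficiently large in terms of $M$ and $N$.

In $T_{\rm tail}$ we replace $P_l$ by the sum in (4.1). The resulting error is $O(\lambda^{-M})$, since the range $z<-2Z$ is negligible both before the replacement, by (4.3), and after it, by the decay of $h$.

The values of $z$ form a progression with step $\eta/a$, descending from $1/\eta>2Z$. The $j$-th derivative of $z^n\beta_r(z)\chi(z/Z)$ has absolute integral $O(Z^{n+3r+j+2})$. So (4.6) has no boundary terms here, and its remainder is $O((\eta Z)^jZ^{n+3r+2})$ for every $j$. We may thus replace the sums by integrals, with negligible error. Writing
$$\int_{-\infty}^\infty z^n\beta_r(z)\chi(z/Z)\,dz=-\int_1^2\chi'(y)\int_{-\infty}^{yZ}z^n\beta_r(z)\,dz\,dy$$
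and using (5.2), we obtain
$$T_{\rm tail}=\sum_{r<N}\eta^{n+r+2}\Bigl(\mathrm{FP}[z^n\beta_r]+\sum_{p\ge-N'}\beta_{r,p}\overline G_{n+p}(Z)\Bigr)+O(\lambda^{-M}).\tag{5.5}$$

In $T_{\rm body}$ we replace $P_l$ by the sum in (3.1), again with error $O(\lambda^{-M})$. We then apply (4.6), with step $\varepsilon$ in the variable $x$, to the functions $u^q(1-\chi(u/(\eta Z)))$, extended by zero for $u\le\eta Z$. The remainder of order $j$ is $O(\varepsilon^j(\eta Z)^{-|q|-j})$, which is $O(\lambda^{-M})$ for large $j$. The integral is $\langle u^q\rangle-\overline G_q(\eta Z)$, and the boundary terms come from $u=1$. Therefore
$$\begin{aligned}T_{\rm body}=\sum_{i<N}\varepsilon^i\Bigl(&\langle fb_i\rangle+\sum_{1\le j\le N'}\frac{(-1)^jB_j\varepsilon^j}{j!}(fb_i)^{(j-1)}(1)\\&-\sum_pb_{i,p}\overline G_{n+p}(\eta Z)\Bigr)+O(\lambda^{-M}).\end{aligned}\tag{5.6}$$

Index the terms containing $\overline G$ in (5.5) and (5.6) by $(r,p)$, taking $r=2i+p-1$ in (5.6). A term with this index is $O(\eta^{r+1}Z^p\log\lambda)$, and so is $O(\lambda^{-M})$ for all but finitely many indices. We take $N$ and $N'$ large enough that neither truncation omits any of the exceptional indices. By (5.3) and (5.4), terms with the same index cancel unless $n+p=-1$, in which case they leave $\varepsilon^ib_{i,-n-1}\log(1/\eta)$. As $M$ is arbitrary, adding (5.5) and (5.6) proves (5.1).

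The weight $w$ in (1.11) is a polynomial in $u$ and $\varepsilon$. Applying (5.1) to the coefficient of each power of $\varepsilon$ in $w$ gives an expansion of the form (1.2).

To find its first terms we need three finite parts. The integral of $h$ from $-\infty$ to $Y$ is
$$\Psi(Y)=-\log(1-\Phi(Y))=Y^2/2+\tfrac12\log2\pi+\log h(Y).$$
Since $\log h(Y)=\log Y+O(Y^{-2})$, we have $I_0=\frac12\log2\pi$. Splitting the next integral at $0$ gives
$$\int_{-\infty}^Y\Psi(z)\,dz=Y^3/6+Y\log Y-Y+I_0Y+J+o(1).$$
Integration by parts then gives $\int_{-\infty}^Yzh\,dz=Y^3/3+Y-J+o(1)$, so $I_1=-J$. Finally, the expansion of $(1+2\theta+\theta z^2)h$ contains only odd powers, so (4.2) gives $\mathrm{FP}[\beta_1]=-3\theta J$.

Now take $f=w$ in (5.1), and discard terms that are $O(\varepsilon^2\log\lambda)$. The contribution of $i=0$ is
$$\frac1{m+1}+\frac\varepsilon2,$$
where $\varepsilon/2$ comes from the boundary term if $m=1$ and from $\langle wu\rangle$ if $m\ge2$. Since $\langle x^m/u\rangle=-H_m$ and $\mathrm{Res}(x^m/u)=1$, the contribution of $i=1$ is
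$$am\varepsilon\bigl(\log(1/\eta)-H_m\bigr).$$
Since $f_0=m+O(\varepsilon)$ and $f_1=-m(m-1)+O(\varepsilon)$, the finite parts contribute
$$mI_0\eta^2+m(m-1-3\theta)J\eta^3.$$
Adding these three contributions, and substituting the values of $\eta$ and $\theta$, gives (1.3) and completes the proof of (1.2).

## 6. The Poisson Case

Here we establish (1.4)–(1.6). We have $g=1$, $a=1$, $\eta=\lambda^{-1/2}$ and $\theta=-1/6$.

We start with the logarithmic terms. The function $F_k$ of Section 3 is now a homogeneous polynomial of degree $k$ in $x$ and $v$, and $F_{k+1}=(x-kv)F_k$. So the formal series $\mathcal D=\sum_kF_k=\sum_id_iv^i$ satisfies
$$v(x\partial_x+v\partial_v)\mathcal D=\sum_kkvF_k=1-u\mathcal D.$$
Its reciprocal $\mathcal B=\sum_ib_iv^i$ therefore satisfies $v(x\partial_x+v\partial_v)\mathcal B=u\mathcal B-\mathcal B^2$. Comparing coefficients gives
$$b_{i+1}=-\frac1u\Bigl(ib_i+x\frac{db_i}{dx}+\sum_{1\le p\le i}b_pb_{i+1-p}\Bigr).\tag{6.1}$$
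Thus $b_1=x/u$, $b_2=-2x/u^3$, and all the $b_{i,p}$ are integers. Induction in (6.1) also shows that, for $i\ge2$, the Laurent polynomial $b_i$ is $O(|u|^{-i})$ as $|u|\to\infty$.

By (1.11) and (5.1), the coefficient of $\frac12\log\lambda$ in $\mathrm{Ex}[L^m]$ is
$$Q_m(\lambda)=\sum_{i\ge1}\ \sum_{1\le j\le m}\binom mj\mathrm{Res}(x^{m-j}b_i)\,\lambda^{m+1-i-j}.$$
If $i+j\ge m+2$, then $i\ge2$ and $x^{m-j}b_i=O(|u|^{-2})$ at infinity, so the residue vanishes. Hence $Q_m$ is a polynomial with integer coefficients, and its leading term is $m\lambda^{m-1}$. For example, $Q_1=1$ and $Q_2=2\lambda-3$.

Next, the construction in Section 4 gives the $\beta_r$ rational coefficients. Repeated use of the identity
$$jz^nh^{j+1}=(z^nh^j)'+(jz^{n+1}-nz^{n-1})h^j\qquad(j\ge1)$$
reduces each $\mathrm{FP}[z^n\beta_r]$ to a rational combination of $I_0,I_1,\ldots$ and of constant terms in the expansions of functions $z^nh^j$. These constant terms are integers by (4.4). This proves (1.4).

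For (1.5) and (1.6) we need two more finite parts. The classical representation $D_l=\int_0^\infty(1+y/\lambda)^le^{-y}\,dy$ follows from the binomial theorem. The substitution $1+y/\lambda=e^{\eta t}$ turns it into
$$\eta D_l=\int_0^\infty\exp\Bigl(-zt+\eta t-\frac{e^{\eta t}-1-\eta t}{\eta^2}\Bigr)dt.$$
Fix $z$, and let $\lambda\to\infty$ through values for which $l=\lambda-z\sqrt\lambda$ is an integer. The integrand is at most $e^{(|z|+1)t-t^2/2}$, so we may discard the range $t>Z$ and expand in $\eta$. Comparison with (4.8) gives
$$E_2=h\Bigl(\frac{R_2}2-\frac{5R_4}{24}+\frac{R_6}{72}\Bigr)=\frac{6-9z^2+z^6+(6z+z^3-z^5)h}{72}.$$
By (4.9), $6E_1=(4-z^2)h+z^3-3z$. Using $h'=h(h-z)$, we then obtain
$$72\beta_2=\bigl((4-z^2)^2h^2-(z^5-7z^3+6z)h\bigr)',$$
$$z\beta_1=\tfrac23(1-z^2)h-\tfrac16\bigl((4z-z^3)h\bigr)'.$$
Reading off constant terms from (4.4) gives
$$\mathrm{FP}[\beta_2]=\frac{72-30}{72}=\frac7{12},\qquad\mathrm{FP}[z\beta_1]=\frac23(I_0-I_2)-1.$$

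With $f=1$, the coefficient of $\varepsilon^2$ in (5.1) is
$$\langle b_2\rangle+\frac{b_1(1)}2+\frac{b_0'(1)}{12}+\mathrm{FP}[\beta_2]=-1+0+\frac1{12}+\frac7{12}=-\frac13.$$
Together with (1.3), (1.4) and $Q_1=1$, this proves (1.5). With $f=u$, (5.1) gives
$$\lambda\sum_{l\ge0}uP_l=\frac{\lambda^2}3+\lambda-J\sqrt\lambda+\log\lambda+\frac76+\frac23(I_0-I_2)+O(\lambda^{-1/2}).$$
Since $\mathrm{Ex}[L^2]=(2\lambda+1)\mathrm{Ex}[L]-2\lambda\sum_luP_l$, it follows that
$$\mathrm{Ex}[L^2]=\frac{\lambda^2}3+\Bigl(\lambda-\frac32\Bigr)\Lambda-\frac{5\lambda}2+3J\sqrt\lambda-\frac72+\frac{8I_0+4I_2}3+O(\lambda^{-1/2}).$$
Subtracting the square of (1.5) gives (1.6).

## 7. The General Second Term

We now assume only that $A$ is positive with mean $1$, and prove (1.7)–(1.9). Write
$$\omega_k=\omega(k\varepsilon),\qquad\Omega=\omega(\varepsilon/u),\qquad\Theta=\sum_{1\le k\le\kappa}\frac{\omega_k^2}k.$$
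The main step is to show that, for a sufficiently large constant $C>1$,
$$P_l=u+u\sum_{k\ge1}\omega_kx^k+O(\Omega^2/u)\qquad(C/\kappa\le u\le1).\tag{7.1}$$

By the definition of $\tau_k$,
$$(1+\omega_k-k\varepsilon)\tau_k=\bigl(x-(k-1)\varepsilon\bigr)\tau_{k-1}\qquad(k\ge1).\tag{7.2}$$
Summing over $k$ gives $uD_l+V=1$, where $V=\sum_k\omega_k\tau_k$. Hence
$$P_l=u+VP_l=u+uV+V^2P_l.\tag{7.3}$$
By (2.3) we have $\omega_k=O((1+ku)\Omega)$, so (2.1) gives $V=O(\Omega/u)$. For $u\ge C/\kappa$ we have $\Omega\le1/\kappa\le u/C$. We can therefore fix $C$ so that $V\le1/2$. Then $P_l\le2u$, and $V^2P_l=O(\Omega^2/u)$.

Since $k\varepsilon\le2\omega_k$, formulas (7.2) and (2.1) give $\tau_k-x\tau_{k-1}=O(\omega_kx^{k-1})$. Telescoping, and using the monotonicity of $\omega$, we get $\tau_k-x^k=O(k\omega_kx^{k-1})$. Thus
$$V-\sum_{k\ge1}\omega_kx^k=O\Bigl(\Omega^2\sum_{k\ge1}k(1+ku)^2x^{k-1}\Bigr)=O(\Omega^2/u^2).$$
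Substitution into (7.3) proves (7.1).

We now sum over $l$ in (1.11), recalling that $\varepsilon\le2/\kappa^2$. By (2.2), the range $u<C/\kappa$ contributes
$$O\Bigl(\frac\varepsilon\kappa\sum_{l:\,x>1-C/\kappa}x^{m-1-\kappa/2}\Bigr)=O(\kappa^{-2}).$$
In the remaining range, $w=mx^{m-1}+O(\varepsilon)$. The function $(1-x)x^{k+m-1}$ has total variation at most $2$ on $[0,1]$, and its integral over $[1-C/\kappa,1]$ is $O(\kappa^{-2})$. So, uniformly for $k\ge0$,
$$\varepsilon\sum_{l:\,u\ge C/\kappa}wux^k=\frac m{(k+m)(k+m+1)}+O(\kappa^{-2}).$$
Since $\sum_{k\le\kappa}\omega_k\le1$, the first term of (7.1) and the terms with $k\le\kappa$ produce the two main terms of (1.7), with error $O(\kappa^{-2})$.

For $k>\kappa$, (2.3) gives $\omega_k=O(k/\kappa^2)$. Moreover,
$$u\sum_{k>\kappa}kx^k\le(\kappa+1/u)x^\kappa\le2\kappa e^{-\kappa u},\qquad\varepsilon\sum_{l:\,u\ge C/\kappa}e^{-\kappa u}=O(1/\kappa).$$
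So these terms also contribute $O(\kappa^{-2})$.

To sum the error in (7.1), group together the values of $l$ with $1/k<u\le1/(k-1)$, for $2\le k\le\kappa$. There are $O(\lambda/k^2)$ of them, and for each $\Omega^2/u\le k\omega_k^2$. The total contribution is therefore $O(\Theta)$. Finally, (2.3) and (2.4) give a constant $c_2>0$ such that
$$\omega_k\ge c_2k/\kappa^2\qquad(1\le k\le\kappa).\tag{7.4}$$
Hence $\kappa^{-2}=O(\Theta)$, and (1.7) follows.

The second term of (1.7) is within constant factors of $S=\sum_{1\le k\le\kappa}\omega_k/k^2$, and (7.4) gives $S\ge c_2\kappa^{-2}\log\kappa$. For fixed $y\in(0,1)$, split $\Theta$ at $k=y\kappa$ and use $\omega_k\le1/\kappa$. This gives
$$\Theta\le yS+\frac1{y\kappa^2}=(y+o(1))S.$$
Thus $\Theta=o(S)$, as asserted after (1.7).

To prove (1.8), note that $\kappa\varepsilon\to0$, so that $\omega_k/(k\varepsilon)\to a$ uniformly for $1\le k\le\kappa$. If $a$ is finite, the second term of (1.7) is asymptotic to $am\varepsilon\log\kappa$, and hence to $\frac12am\varepsilon\log\lambda$. If $a$ is infinite, then $S/(\varepsilon\log\kappa)\to\infty$. This suffices for those $\lambda$ with $\kappa\ge\lambda^{1/4}$, while for the others $S\ge c_2\kappa^{-2}\ge c_2\lambda^{-1/2}$. In either case $S/(\varepsilon\log\lambda)\to\infty$, and (1.8) is proved.

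If $\Pr[A>t]\sim ct^{-\alpha}$ with $1<\alpha<2$, then as $s\to0$,
$$\omega(s)\sim1-\psi(s)=\int_0^\infty(1-e^{-st})\Pr[A>t]\,dt\sim\frac{c\,\Gamma(2-\alpha)}{\alpha-1}\,s^{\alpha-1}.$$
This applies uniformly to $s=k\varepsilon$ with $1\le k\le\kappa$. The series in (1.9) converges, so (1.7) yields (1.9).

## 8. Conclusion

Every positive integer moment of $L$ has a complete asymptotic expansion when all moments of the interarrival time are finite, and a two-term expansion when only the mean is assumed finite. By Sevastyanov's theorem [S], the blocking probability of a loss system with Poisson arrivals depends on the service distribution only through its mean. Formulas (1.4)–(1.6) therefore also hold for the $M/G/\infty$ system with ranked servers and mean service time $1$.

We have not determined how fast the coefficients in (1.2) grow. Nor have we treated systems in which neither the interarrival times nor the service times are exponential, where Palm's formula is no longer available.
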